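\documentclass[10pt,letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avgT}[1]{\langle #1\rangle_{\T}}
\newcommand{\avgG}[2]{\langle #1\rangle_{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof for the Explicit Log-Concave Counterexamples to the
Gaussian Completely Monotone Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Zou, Fan, Gao, and Wang:
for all large $m$, their strictly log-concave density $f_m$ on the line
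violates the Gaussian completely monotone conjecture at order $m$ for small
times. The proof recovers their asymptotic formula for the $m$th entropy
derivative, with its constant. For large $m$, the Fisher information along the
heat flow extends to the complex time disk of radius $m/3$, where it is
uniformly close to a sum of three exponentials, one with a negative
coefficient. A single application of Cauchy's inequality then gives the
theorem.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Given a probability density $f$ on $\R$, write $P_tf$ for its convolution with
the centered Gaussian law of variance $t$, and put
\[
 \cH_f(t)=\int_{\R}P_tf\,\log P_tf\dd x.
\]
Cheng and Geng \cite{ChengGeng2015} conjectured that the derivatives of this
function alternate in sign:
\begin{equation}
 (-1)^k\cH_f^{(k)}(t)\ge0
 \quad\text{for all }k\ge1\text{ and }t>0.
 \label{eq:gcmc}
\end{equation}
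This is the Gaussian completely monotone conjecture (GCMC). Derivatives at
$t=0$ will be taken from the right.

The densities studied here were introduced by Zou, Fan, Gao, and Wang
\cite{ZFGW}. They are indexed by the integers $m\ge5$ and given by
\begin{equation}
 \begin{gathered}
 f_m(x)=Z_m^{-1}e^{-\kappa x^2/2}\bigl(1+a\cos x+a^4\cos2x\bigr),\\
 a=2^{-m/4},\qquad \kappa=8a,
 \end{gathered}
 \label{eq:family}
\end{equation}
with $Z_m$ chosen to make the mass one. The following is the main theorem
of~\cite{ZFGW}.

\begin{theorem}
\label{thm:main}
Let $\beta=3/(2\sqrt2)>1$. Each $f_m$, $m\ge5$, is a smooth, everywhere
positive, strictly log-concave density with Gaussian decay, and
\begin{equation}
 (-1)^m\cH_{f_m}^{(m)}(0)=-\frac{11}{96}\beta^m+o(\beta^m)
 \quad\text{as }m\to\infty.
 \label{eq:main}
\end{equation}
Once $m$ is large enough, some $\varepsilon_m>0$ satisfies
\begin{equation}
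 (-1)^m\cH_{f_m}^{(m)}(t)<0\quad\text{for }0\le t<\varepsilon_m.
 \label{eq:failure}
\end{equation}
In particular, smoothness and strict log-concavity do not
imply~\eqref{eq:gcmc}.
\end{theorem}

Our contribution is a simpler proof. Tracking its constants also shows that
\eqref{eq:failure} holds for every $m\ge2000$ (Remark~\ref{rem:threshold}).
Corollary~\ref{cor:dimension} recalls the passage to higher dimensions.

The conjecture is the weakest of three related ones. The entropy power
conjecture, associated with Toscani \cite{Toscani2015}, extends Costa's
concavity theorem \cite{Costa1985} to all orders. By a result of Wang
\cite{Wang2024}, it is stronger than McKean's conjecture on the optimality of
Gaussians \cite{McKean1966}, which is stronger than~\eqref{eq:gcmc}. On the
line, \eqref{eq:gcmc} is true for $k\le4$ \cite{ChengGeng2015}, and for
$k\le5$ when $f$ is log-concave \cite{ZAG2018,Wang2025}.

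Counterexamples appeared in 2026. Gu and Sellke \cite{GuSellke2026} used ball
arithmetic to certify a failure at $k=5$ for a finitely supported measure on
$\R$. From it they deduced that some log-concave density fails at an
unspecified order. In dimensions $d\ge2$, even log-convexity of the Fisher
information in time, a consequence of the GCMC, is false \cite{Hexagonal}.

The closest earlier work is the original proof of Theorem~\ref{thm:main}
in~\cite{ZFGW}. It writes the $m$th derivative of a periodic entropy as a
double series, and bounds the tail and the absolute sum of that series. To
return to the line, it estimates four further $m$th derivatives separately.
They come from the nonzero Fourier modes, a quadratic moment, the Gaussian
entropy, and a nonlinear change of time. Here one uniform estimate replaces
all of these steps, and the only high-order derivatives that we compute in the
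proof are those of $e^{-t}$, $e^{-2t}$, and $e^{-3t}$.

Two ingredients come from~\cite{ZFGW}: the formula~\eqref{eq:heat} for
$P_tf_m$, which we rederive, and Gaussian averages at complex times, which are
used there with Cauchy's inequality on the fixed disk $|t|\le1/2$ to treat the
Fourier modes. That a Gaussian envelope only adds a constant to the
logarithmic Hessian in the Fisher information was exploited
in~\cite{Hexagonal}. Our choice of radius is the classical saddle-point choice
\cite[Ch.~VIII]{FS2009}.

\noindent\textbf{\textit{Proof strategy.}}\
We work with the Fisher information $\cI_m=-2\cH_{f_m}'$ and approximate it
before differentiating. A Taylor polynomial of degree six leads to
\[
 \cI_m(t)\approx
 \tfrac12a^2e^{-t}+\tfrac18a^4e^{-2t}-\tfrac{11}{16}a^6e^{-3t}.
\]
The last term is the source of~\eqref{eq:main}. On the disk $|t|<m/3$,
Cauchy's inequality for its $(m-1)$st derivative loses only a factor of order
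$\sqrt m$. It therefore suffices to show that, on this disk, the error is
exponentially smaller than the supremum of that term. This leaves enough room
to bound every effect of the Gaussian envelope crudely by $O(m^2\kappa)$.

\section{The Periodic Expansion}
\label{sec:periodic}

Nothing in this section depends on $m$. We write $\avgT{G}$ for the mean of a
$2\pi$-periodic function $G$. For real $y$ and complex $z$ with $|z|\le1/2$,
define
\[
 \rho(z,y)=1+z\cos y+z^4\cos2y,
 \qquad F=\frac{\rho_y^2}{\rho}-\rho_{yy}.
\]
Since $|\rho|\ge7/16$, the function $F$ is bounded, and holomorphic in $z$.
For real $z$ it equals $-\rho\,(\log\rho)_{yy}$.

\begin{lemma}[Taylor polynomial]
\label{lem:taylor}
There is a polynomial $Q$ in $z$ and $\cos y$ such that $F=Q+O(|z|^7)$,
uniformly for $|z|\le1/2$ and $y\in\R$, and
\[
 \avgT{Q(z,\cdot)}=p(z):=\tfrac12z^2+\tfrac18z^4-\tfrac{11}{16}z^6.
\]
\end{lemma}

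\begin{proof}
Put $c=\cos y$ and $s=\sin y$, so that $c^4-\cos2y=s^4$. Then
\begin{align*}
 \rho_y^2&=s^2z^2(1+4cz^3)^2,\\
 1/\rho&=1-cz+c^2z^2-c^3z^3+s^4z^4+O(|z|^5),
\end{align*}
and the remainder is uniform because $|\rho|\ge7/16$. Multiplying, we may take
\begin{equation}
 \begin{aligned}
 Q=-\rho_{yy}+s^2\bigl[&z^2-cz^3+c^2z^4\\
 &+(8c-c^3)z^5+(s^4-8c^2)z^6\bigr].
 \end{aligned}
 \label{eq:Q}
\end{equation}
The term $\rho_{yy}$ and the terms odd in $c$ have mean zero. For the others,
use $\avgT{s^2}=\frac12$, $\avgT{s^2c^2}=\frac18$, and
$\avgT{s^6}=\frac5{16}$.
\end{proof}

\section{Complex Time and Completion of the Proof}
\label{sec:complex}

The qualitative properties of $f_m$ are immediate. For $m\ge5$ we have
$a<1/2$, so the periodic factor $\rho(a,x)$ in~\eqref{eq:family} lies in
$[7/16,2]$. Hence $f_m$ is smooth and positive and has Gaussian decay. It is
strictly log-concave because
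\[
 (\log f_m)''\le-\kappa+\frac{\rho_{yy}}{\rho}
 \le-8a+\tfrac{16}{7}(a+4a^4)<-4a.
\]

For a bounded function $G$ and $\operatorname{Re}\lambda>0$, let
\[
 \avgG{G}{\lambda}=\sqrt{\frac{\lambda}{2\pi}}
 \int_{\R}G(y)e^{-\lambda y^2/2}\dd y,
\]
where the square root is the principal one. The triangle inequality and the
Fourier transform of a Gaussian give
\begin{equation}
 |\avgG{G}{\lambda}|\le
 \sqrt{\frac{|\lambda|}{\operatorname{Re}\lambda}}\,\sup|G|,
 \qquad
 \avgG{e^{\ii ny}}{\lambda}=e^{-n^2/(2\lambda)}.
 \label{eq:gauss}
\end{equation}
We abbreviate
\[
 \sigma=1+\kappa t,\qquad \zeta=ae^{-t/(2\sigma)},\qquad
 N=\avgG{\rho(a,\cdot)}{\kappa}.
\]

\begin{lemma}[Fisher information]
\label{lem:fisher}
For $m\ge5$ and $t\ge0$,
\begin{equation}
 \cI_m(t):=-2\cH_{f_m}'(t)
 =\frac{\kappa}{\sigma}
 +\frac{\avgG{F(\zeta,\cdot)}{\kappa\sigma}}{N\sigma^2}.
 \label{eq:fisher}
\end{equation}
\end{lemma}

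\begin{proof}
For $t>0$, completing the square shows that
\[
 (2\pi t)^{-1/2}e^{-(x-y)^2/(2t)}e^{-\kappa y^2/2}
\]
is $\sigma^{-1/2}e^{-\kappa x^2/(2\sigma)}$ times the normal density in $y$
with mean $x/\sigma$ and variance $t/\sigma$. Under this law, $\cos ny$ has
expectation $e^{-n^2t/(2\sigma)}\cos(nx/\sigma)$. Therefore
\begin{equation}
 u:=P_tf_m
 =Z_m^{-1}\sigma^{-1/2}e^{-\kappa x^2/(2\sigma)}\rho(\zeta,x/\sigma),
 \label{eq:heat}
\end{equation}
which also holds at $t=0$. Locally uniformly in $t\ge0$, the function $u$ and
its derivatives have Gaussian decay in $x$, while $\log u$ and its derivatives
grow at most polynomially. We may thus differentiate under the integral, use
$2u_t=u_{xx}$, and integrate by parts twice to get de Bruijn's identity
\[
 \cI_m(t)=-\int_{\R}(\log u)_{xx}\,u\dd x.
\]
Now substitute $x=\sigma y$. Since $Z_m=N\sqrt{2\pi/\kappa}$,
\begin{align*}
 -(\log u)_{xx}&=\frac\kappa\sigma
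 +\frac{F(\zeta,y)}{\sigma^2\rho(\zeta,y)},\\
 u\dd x&=\frac{\rho(\zeta,y)}{N}\sqrt{\frac{\kappa\sigma}{2\pi}}\,
 e^{-\kappa\sigma y^2/2}\dd y.
\end{align*}
As $u$ has mass one, \eqref{eq:fisher} follows.
\end{proof}

Set $q=2^{-1/4}e^{1/6}$, so that $|ae^{-t/2}|\le q^m$ for complex $t$ with
$|t|<m/3$. We have
\begin{equation}
 2^{-1/4}<q^7<1,\qquad 3q^6=e\beta;
 \label{eq:q}
\end{equation}
the two inequalities say that $2^9<e^7$ and $e^2<8$. From here on, implied
constants are absolute.

\begin{lemma}[Approximation on a large disk]
\label{lem:disk}
For all large $m$, the function $\cI_m$ extends holomorphically to the disk
$|t|<m/3$, and on this disk
\begin{equation}
 R_m(t):=\cI_m(t)-p(ae^{-t/2})=O(q^{7m}).
 \label{eq:disk}
\end{equation}
\end{lemma}

\begin{proof}
Put $w=ae^{-t/2}$ and $\delta=m^2\kappa$. By~\eqref{eq:q},
$\delta=O(q^{7m})$. On the disk, $|w|\le q^m$ and
\[
 \sigma=1+O(\delta),\qquad
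 \zeta=we^{\kappa t^2/(2\sigma)}=w\bigl(1+O(\delta)\bigr).
\]
So for large $m$,
\begin{equation}
 |\zeta|<1/2,\qquad|\sigma-1|\le1/3,
 \label{eq:large}
\end{equation}
and both $\sigma$ and $1/\sigma$ have real part at least $1/2$. The integrand
$F(\zeta,y)e^{-\kappa\sigma y^2/2}$ is then holomorphic in $t$ and is
$O(e^{-\kappa y^2/4})$. Hence \eqref{eq:fisher} defines the required
extension.

By~\eqref{eq:gauss}, $|\avgG{G}{\kappa\sigma}|\le2\sup|G|$, and
\[
 |\avgG{e^{\ii ny}}{\kappa\sigma}|\le e^{-1/(4\kappa)}\le4\kappa
 \quad\text{for integers }n\ne0.
\]
Apply the first bound to $F-Q$ and the second to the finitely many nonconstant
Fourier modes of $Q$. Lemma~\ref{lem:taylor} gives
\[
 \avgG{F(\zeta,\cdot)}{\kappa\sigma}
 =p(\zeta)+O(|\zeta|^7+\kappa)=p(w)+O(q^{7m}).
\]
The second bound at $t=0$ also gives $N=1+O(\kappa)$. Thus
$N\sigma^2=1+O(\delta)$ and $\kappa/\sigma=O(\delta)$
in~\eqref{eq:fisher}, which proves~\eqref{eq:disk}.
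\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only \eqref{eq:main} and~\eqref{eq:failure} remain. For large $m$,
differentiate the identity
\[
 -2\cH_{f_m}'(t)
 =\tfrac12a^2e^{-t}+\tfrac18a^4e^{-2t}-\tfrac{11}{16}a^6e^{-3t}+R_m(t)
\]
$m-1$ times at zero. Since $2^ma^4=1$ and $3^ma^6=\beta^m$,
\begin{equation}
 \begin{aligned}
 (-1)^m\cH_{f_m}^{(m)}(0)
 &=\frac{a^2}{4}+\frac1{32}-\frac{11}{96}\beta^m\\
 &\quad+\frac{(-1)^{m-1}}2R_m^{(m-1)}(0).
 \end{aligned}
 \label{eq:final}
\end{equation}
Cauchy's inequality on the disk of Lemma~\ref{lem:disk}, Stirling's formula,
and~\eqref{eq:q} yield
\begin{align*}
 |R_m^{(m-1)}(0)|&\le(m-1)!\,(3/m)^{m-1}\sup|R_m|\\
 &=O\bigl(\sqrt m\,(3/e)^mq^{7m}\bigr)
 =O\bigl(\sqrt m\,q^m\beta^m\bigr).
\end{align*}
This is $o(\beta^m)$ because $q<1$, so~\eqref{eq:main} holds. By
Lemma~\ref{lem:disk}, $\cH_{f_m}^{(m)}$ is continuous on $[0,m/3)$, and
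\eqref{eq:failure} follows.
\end{proof}

We close with two supplements, neither of which was used above.

\begin{remark}[An explicit threshold]
\label{rem:threshold}
Inequality~\eqref{eq:failure} holds for every $m\ge2000$; we have not tried to
optimize this number. In this range $\sqrt m\,q^m<10^{-4}$ and
$\delta\le q^{7m}$. On the disk, $|\sigma-1|\le\delta/(3m)$ and
$|\zeta/w-1|\le\delta$, so \eqref{eq:large} holds.

For $|z|\le1/2$ we have $|F|\le2$ and $|p'|\le1$, and by~\eqref{eq:Q} the
moduli of the Fourier coefficients of $Q(z,\cdot)$ sum to at most $2$. The
maximum principle gives $|F-Q|\le4(2|z|)^7$. Therefore
\[
 |\avgG{F(\zeta,\cdot)}{\kappa\sigma}|\le4,\qquad
 |\avgG{(F-Q)(\zeta,\cdot)}{\kappa\sigma}|\le1025\,q^{7m}.
\]
Each of the four quantities
\[
 \frac\kappa\sigma,\quad \frac1{N\sigma^2}-1,\quad
 \avgG{Q(\zeta,\cdot)}{\kappa\sigma}-p(\zeta),\quad p(\zeta)-p(w)
\]
has modulus at most $\delta$. Hence
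$|R_m|\le1025\,q^{7m}+7\delta\le1200\,q^{7m}$. Since
$m!\le e\sqrt m\,(m/e)^m$, the last term of~\eqref{eq:final} is at most
$200e\sqrt m\,q^m\beta^m<0.06\,\beta^m$. The first two terms sum to less than
$0.04$, and $11/96>0.1$, so \eqref{eq:final} is negative.
\end{remark}

The next statement and its proof by tensorization are due to Zou, Fan, Gao,
and Wang~\cite{ZFGW}.

\begin{corollary}[Higher dimensions]
\label{cor:dimension}
For $m\ge5$ and $d=r+1\ge2$, let $f_{m,d}$ be the tensor product of $f_m$ with
the centered Gaussian density on $\R^r$ of covariance $rm\,\mathrm{Id}$. This
density is smooth, positive, and strictly log-concave, with Gaussian decay.
For the heat flow on $\R^d$, it satisfies~\eqref{eq:main} uniformly in $d$,
and it satisfies~\eqref{eq:failure} for all large $m$.
\end{corollary}

\begin{proof}
The qualitative properties pass to tensor products. The Gaussian factor adds
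$-\frac r2\log(2\pi e(rm+t))$ to $\cH_{f_m}(t)$. This term is smooth, and it
changes the $m$th derivative at zero by
$\frac r2(m-1)!\,(rm)^{-m}\le1$ in absolute value.
\end{proof}

\noindent\textbf{Disclosure on the use of generative AI.}
This note was written by Claude, an AI model. Its proofs use no computer
calculation.

\end{document}
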